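\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,xspace}
\usepackage{algorithm,algpseudocode,float}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\name}{\texttt{RankEF}\xspace}
\newcommand{\conef}{\texttt{ConEF}\xspace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\cc}{\mathbf{c}}
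\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bPi}{\bm{\Pi}}
\newcommand{\bGa}{\bm{\Gamma}}
\newcommand{\bla}{\bm{\lambda}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{The memory cost of implicit bias under gradient compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On overparameterized least squares, SGD converges to the interpolator of minimum norm. Error feedback keeps this implicit bias when gradients are compressed, but it needs a buffer as large as the model. We determine how much memory is necessary. Let the model have $d$ parameters and the data have rank $n\le d/25$. A worker sends $B\in[n,d]$ bits per round and keeps $M$ bits between rounds. For well-conditioned problems with $n$ large, we prove that the optimal number of rounds for getting within $\eps$ of the minimum-norm solution is
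\[
\frac dB\Big(1+\frac{4^{-(B+M)/n}}{\eps^2}\Big)
\]
up to powers of $\log(1/\eps)$. There is thus a sharp threshold at $B+M=n\log_2(1/\eps)$ bits, which depends on the rank and not on the model size. With any fixed fraction of this budget, the minimum-norm solution takes a power of $1/\eps$ rounds, although the training loss can be decreased exponentially fast with no memory at all. The lower bound holds for arbitrary randomized, interactive protocols. The upper bound comes from a new form of error feedback, \name, which stores only a sketch of the error. In real arithmetic \name is all-reducible and uses $O(n+\log d+\log\log(1/\eps))$ extra numbers per worker.
\end{abstract}

\section{Introduction}\label{sec:intro}
The basic model for studying which solution a training algorithm selects is
\begin{align}\label{eq.prob}
\min_{\x\in\RR^d} f(\x):=\tfrac12\|\bA\x-\y\|^2,\qquad \bA\in\RR^{n\times d},\quad \operatorname{rank}\bA=n\ll d .
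\end{align}
Its minimizers form an affine space of dimension $d-n$. Stochastic gradients belong to the row space $V$ of $\bA$, so SGD started at zero stays in $V$ and converges to the minimum-norm solution $\x^*=\bA^\top(\bA\bA^\top)^{-1}\y$. This implicit bias is the usual explanation of why SGD generalizes on \eqref{eq.prob} \citep{wilson2017}. For example, let $\y=\bA\x^\circ$ with $\x^\circ$ an independent isotropic Gaussian vector, and let test features have identity covariance. Then $\x^*$ is the posterior mean of $\x^\circ$, and the test error of any output $\hat\x$ exceeds that of $\x^*$ by exactly $\E\|\hat\x-\x^*\|^2$.

Gradient compression moves the iterates out of $V$. The loss is constant in the directions orthogonal to $V$, so later gradients do nothing to repair the damage. We study how much \textit{memory} a worker needs in order to avoid it.

\textbf{Implicit bias under compression.} SGD with error feedback (EFSGD) stores whatever the compressor discards and sends it later \citep{seide2014,stich2018}. Its convergence is well understood \citep{stich2019,gorbunov2020,thomsen2026}, and \citet{karimireddy2019} showed that it also recovers the minimum-norm bias. The price is a buffer of $d$ numbers on every worker. \citet{li2023} proposed contractive error feedback (\conef), which compresses this buffer, and reported that $80\%$--$90\%$ of it can be saved with little loss in test performance. They support this with a theorem on \eqref{eq.prob}: for an unbiased buffer compressor, the \emph{mean} of the error-corrected iterate lies in $V$. The iterate itself performs a random walk away from $V$, as we recall in Section~\ref{sec:prelim}. This leaves open whether any method with a small buffer can reach $\x^*$ quickly, and how small the buffer can be.

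\textbf{Lower bounds under limited communication or memory.} Lower bounds for optimization with quantized gradients \citep{mayekar2020,kim2026} use noise that persists at the optimum, so the rate is polynomial even without compression. They say nothing about \eqref{eq.prob}, where compressed SGD reduces the loss exponentially fast. Memory lower bounds are known for streaming mean estimation \citep{wu2026} and for noiseless regression \citep{sharan2019,openai2026}. The penalties proved there are at most logarithmic, and they arise because the whole learner is short of memory. In our setting the server may remember everything it receives.

\textbf{Sketching.} Sketches of gradients and of error vectors have been used to recover heavy coordinates \citep{ivkin2019,rothchild2020}. We assume no such structure. Closer to our method are dual random projection \citep{zhang2013} and the iterative Hessian sketch \citep{pilanci2016,wang2017}, which solve least squares accurately with sketches whose size is governed by the rank. The outer loop of our algorithm builds on their iteration. Those methods multiply by the data matrix or use exact gradients. We see each stochastic gradient once and retain only a small part of it.

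Our contributions are the following.
\begin{enumerate}
\item[\textbullet] We introduce \name, which reaches $\x^*$ to accuracy $\eps$ with a buffer of about $n$ numbers instead of $d$. For bounded condition number it communicates $O(d\log^2(1/\eps))$ numbers in total, and all its messages are linear in the gradient (Theorem~\ref{thm.exact}).
\item[\textbullet] We prove that in high dimension every protocol that retains $R\ge n$ bits per stochastic gradient needs $\Omega\big((d/R)\,4^{-R/n}\eps^{-2}\big)$ gradients. The hard instance is noiseless Gaussian regression with minibatch gradients (Theorem~\ref{thm.lower}).
\item[\textbullet] We match this bound, including the constant in its exponent, with a quantized version of \name (Theorem~\ref{thm.bits}). This gives the tradeoff stated in the abstract and the threshold $n\log_2(1/\eps)$ (Theorem~\ref{thm.main}).
\end{enumerate}

\section{Preliminaries}\label{sec:prelim}
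\textbf{Notation.} Vectors and matrices are set in bold, and $\|\cdot\|$ is the Euclidean or operator norm. We write $[\x]_I$ for the restriction of $\x$ to a set $I$ of coordinates and $\bP$ for the orthogonal projection onto $V$. Throughout, $0<\eps\le1/200$ and $\ell:=\log_2(1/\eps)$. The constants $c,C$ and those in $O(\cdot)$ are absolute.

\textbf{Why a compressed buffer drifts.} With one worker, \conef uses a gradient compressor ${\cal Q}$ and an unbiased buffer compressor ${\cal C}$:
\[
\mb p_t=\eta\g_t+\e_t,\qquad \x_{t+1}=\x_t-{\cal Q}(\mb p_t),\qquad \e_{t+1}={\cal C}\big(\mb p_t-{\cal Q}(\mb p_t)\big),\qquad \x_0=\e_0=\mb0 .
\]
If $\bm\zeta_t$ is the error made by ${\cal C}$, then $\z_t=\x_t-\e_t$ satisfies $\z_{t+1}=\z_t-\eta\g_t-\bm\zeta_t$. EFSGD has $\bm\zeta_t=\mb0$ and hence $\z_t\in V$. In general $(\bI-\bP)\z_t$ is a martingale. Its mean is zero \citep[Theorem 4]{li2023}, but its second moment $\sum_{s<t}\E\|(\bI-\bP)\bm\zeta_s\|^2$ never decreases.

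\textbf{Protocols.} A \emph{$(B,M)$-protocol} has a server and a worker whose memory is a string of $M$ bits. In each round the worker chooses a point, receives one stochastic gradient there, sends $B$ bits to the server, and overwrites its memory. These actions may be arbitrary measurable functions of the memory, all earlier messages, shared or private randomness, and the gradient once it has been received. Computation within a round is unrestricted. The server outputs $\hat\x$, a function of the messages and the shared randomness.

Thus the downlink is free, and so is any state that can be computed from past messages. As usual in stochastic optimization, the data are accessed only through the gradient oracle. Its randomness is fresh at every call, so a minibatch cannot be replayed.

\section{Memory saving via rank-sized error feedback (\name)}\label{sec:alg}
Alg.~\ref{alg.rankef} runs in epochs. During an epoch the model $\x$ is frozen, and we follow an uncompressed iterate $\z=-\eta\sum_k\g_k$, which lies exactly in $V$. This iterate is never stored. Without quantization, we keep only a sketch $\e=\bS(\x-\z)\in\RR^p$ of the error and one block $\vv=[\z]_I$. At the end of the epoch the block is written into the model.

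Gradients are evaluated at $\x-\bS^\top\e$, the model minus the decoded error. When $p\ll d$, the vector $\bS^\top\e$ is a very poor approximation of $\x-\z$. However, the loss sees only its projection on $V$, and this projection is accurate once $p$ is a sufficient multiple of $n$. The decoded error is used only to choose the query. It is never added to an update, so the decoding noise cannot push $\z$ out of $V$.

\begin{algorithm}[H]
\caption{\name}\label{alg.rankef}
\begin{algorithmic}[1]
\State \textbf{Initialize:} $\x=\mb0$; a partition of the coordinates into $J=\lceil d/q\rceil$ blocks of size at most $q$; $\eta,\alpha,K,H$
\For{epoch $=1,\dots,H$}
  \State draw a sketch $\bS\in\RR^{p\times d}$ and an independent uniform block $I$ from shared randomness
  \State $\e_0=\bS\x$, \ $\vv_0=\mb0$
  \For{$k=0,\dots,K-1$}
    \State compute a stochastic gradient $\g_k$ at $\x-\bS^\top\e_k$
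    \State send $\mb s_k={\cal Q}(\eta\bS\g_k)$ and $\bm\Delta_k={\cal Q}(\eta[\g_k]_I)$
    \State $\e_{k+1}=\e_k+\mb s_k$, \ $\vv_{k+1}=\vv_k-\bm\Delta_k$
  \EndFor
  \State $[\x]_I\gets(1-\alpha)[\x]_I+\alpha\vv_K$
\EndFor
\State \Return $\hat\x=\x$
\end{algorithmic}
\end{algorithm}

\subsection{Convergence}
Our upper bounds do not need $f$ to be quadratic.

\begin{assumption}\label{as.oracle}
There are an unknown subspace $V$ of dimension $n$, an unknown $\x^*\in V$, and known $0<\mu\le L$ such that, for all $\x$, the stochastic gradient satisfies $\g(\x)\in V$, $\E\g(\x)=\nabla f(\x)$, and
\[
\langle\nabla f(\x),\x-\x^*\rangle\ge\mu\|\bP(\x-\x^*)\|^2,\qquad
\E\|\g(\x)\|^2\le L\langle\nabla f(\x),\x-\x^*\rangle .
\]
We write $\kappa=L/\mu$.
\end{assumption}

\begin{assumption}\label{as.sketch}
For every fixed subspace of dimension at most $n+1$, with probability at least $1-\nu$ all its vectors satisfy $\frac34\|\vv\|^2\le\|\bS\vv\|^2\le\frac54\|\vv\|^2$.
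\end{assumption}

For \eqref{eq.prob} with uniformly sampled rows $\mb a_i$, Assumption~\ref{as.oracle} holds with $\mu=\lambda_{\min}(\bA\bA^\top)$ and $L=n\max_i\|\mb a_i\|^2$, and minibatches improve $L$. Gaussian sketches satisfy Assumption~\ref{as.sketch} with $p=O(n+\log(1/\nu))$. Sparse generalizations of count sketch satisfy it with $p=O(n\log(n/\nu))$ and $O(\log(n/\nu))$ nonzero entries per column \citep{nelson2013,cohen2016}.

\begin{theorem}\label{thm.exact}
Let Assumptions~\ref{as.oracle} and~\ref{as.sketch} hold, and let ${\cal Q}$ be the identity. Take $\alpha=1$, $\eta=2/(5L)$, $K=\lceil4\kappa\ln(800/\eps^2)\rceil$ and $H=\lceil2J\ln(20/\eps^2)\rceil$. Then, with probability at least $0.9-H\nu$,
\[
\|\hat\x-\x^*\|\le\eps\|\x^*\| .
\]
\end{theorem}
The proof is in Appendix~\ref{sec:exact}.

\textbf{The buffer scales with the rank.} Take $q=p\le d$. The method communicates $O(\kappa d\ell^2)$ numbers, one factor $\ell$ more than the linear rates known for EFSGD \citep{stich2019,gorbunov2020}. The query can be formed in place and undone afterwards, and $\bS$ is regenerated from shared randomness. So only $O(p)$ numbers are stored besides the model and its gradient, and $p=O(n+\log d+\log\ell)$ suffices. With $N$ workers, the messages in line 7 can be averaged by AllReduce and no server is needed. Assumption~\ref{as.oracle} is then required only of the averaged gradient, so the workers may hold different data.

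\subsection{Quantized \name}
To count bits, we take ${\cal Q}$ to be stochastic rounding and normalize $\|\x^*\|\le1$. The server keeps $\x,\e_k,\vv_k$, and the worker stores only the unsent part of its current message. In this subsection, ``$n$ large'' means that $d\le Dn$ and $n\ge n_0(D,\kappa,\eps)$, where $D$ is arbitrary. We first record what ordinary compressed SGD achieves. The standard argument is given in Appendix~\ref{sec:details}.

\begin{proposition}\label{prop.sgd}
Let Assumption~\ref{as.oracle} hold with $\|\x^*\|\le1$, let $n\le B\le d$, and let $n$ be large. With $M=0$ and probability at least $2/3$, one can reach $\|\bP(\hat\x-\x^*)\|\le\eps$ in $O(\kappa\ell d/B)$ rounds, and $\|\hat\x-\x^*\|\le\eps$ in $O(\kappa\ell d/(B\eps^2))$ rounds.
\end{proposition}

The quantity $\|\bP(\hat\x-\x^*)\|$ is the distance to the set of minimizers, so fitting the data needs no memory. For reaching $\x^*$, the next theorem shows that every further $n$ bits save a factor of four.

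\begin{theorem}\label{thm.bits}
Let Assumption~\ref{as.oracle} hold with $\|\x^*\|\le1$, let $n\le B\le d$ and $M\ge0$, and let $n$ be large. There is a $(B,M)$-protocol that achieves $\|\hat\x-\x^*\|\le\eps$ with probability at least $2/3$ in
\[
O\bigg(\kappa\,\ell^9\,\frac dB\Big(1+\frac{4^{-(B+M)/n}}{\eps^2}\Big)\bigg)\quad\text{rounds.}
\]
\end{theorem}
The proof is in Appendix~\ref{sec:bits}.

A sketch with $Cn$ rows would lose a factor $C$ in the exponent. We therefore use only about $(1+1/\ell)n$ rows. Such a sketch fails Assumption~\ref{as.sketch}, and an undamped epoch need not contract. With the right normalization the limit of the inner loop is an unbiased estimate of $\x^*$, and a small $\alpha$ then averages out both the sketching noise and the rounding noise.

\section{Limits of memory saving}\label{sec:lower}
\subsection{A lower bound for all protocols}
Let $d\ge25n$. Let $\bA$ have independent ${\cal N}(0,1/d)$ entries, and let $\y=\uu_0/2$ for a fixed unit vector $\uu_0\in\RR^n$. The oracle returns
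\begin{align}\label{eq.oracle}
\g(\x)=\bA^\top\bGa^\top\bGa(\bA\x-\y),
\end{align}
where $\bGa\in\RR^{2n\times n}$ has fresh independent ${\cal N}(0,1/(2n))$ entries. This is the minibatch gradient of the squared loss on $2n$ fresh examples with features ${\cal N}(\mb0,\bA^\top\bA)$ and noiseless labels.

With probability $1-2e^{-cd}$, the singular values of $\bA$ lie in $[\frac12,\frac32]$. Call such an $\bA$ \emph{regular}. For regular $\bA$ we have $\frac13\le\|\x^*\|\le1$. Moreover Assumption~\ref{as.oracle} holds with $\mu=1/4$ and $L=9/2$, because $\E\|\bGa^\top\bGa\mb r\|^2=(1+\frac{n+1}{2n})\|\mb r\|^2\le2\|\mb r\|^2$.

\begin{theorem}\label{thm.lower}
Let $n$ exceed an absolute constant, $d\ge25n$, and $R:=B+M\ge n$. Suppose that a $(B,M)$-protocol runs for $T\ge1$ rounds, where
\begin{align}\label{eq.range}
T\,(d+R+n\log_2T)\le n^2/6 .
\end{align}
If it achieves $\|\hat\x-\x^*\|\le\eps$ with probability at least $0.6$ on the random instance above, then
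\[
T\ge c\,\frac dR\cdot\frac{4^{-R/n}}{\eps^2}.
\]
The same holds for any number of workers, each with budgets $(B,M)$, if $T$ counts all gradient evaluations.
\end{theorem}
The proof is in Appendix~\ref{sec:prooflower}.

Fisher information bounds for quantized Gaussian samples \citep{barnes2020,barnes2021} do not apply directly. The oracle has no noise orthogonal to $V$, and its noise inside $V$ can be cancelled by later steps, as SGD does. The main point of the proof is that cancellation requires memory. The noise of one gradient is $n$-dimensional, and later queries depend on it through only $R$ bits. A part of relative size $2^{-R/n}$ therefore survives in \emph{every} linear combination of the exact gradients. Because $\bA$ is unknown, we can turn this surviving part into independent Gaussian noise in almost all $d$ directions, and then bound the Fisher information.

\subsection{The threshold}
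Let $T^*(B,M,\eps)$ be the least number of rounds in which some $(B,M)$-protocol achieves $\|\hat\x-\x^*\|\le\eps$ with probability at least $2/3$, for every problem \eqref{eq.prob} with $\|\x^*\|\le1$ and every oracle satisfying Assumption~\ref{as.oracle} with $\mu=1/4$ and $L=9/2$.

\begin{theorem}\label{thm.main}
For every $D\ge25$ and $\eps\le1/200$ there is an $n_0$ such that, for all $n\ge n_0$, $25n\le d\le Dn$, $n\le B\le d$ and $M\ge0$,
\[
\frac c\ell\cdot\frac dB\Big(1+\frac{4^{-(B+M)/n}}{\eps^2}\Big)\ \le\ T^*(B,M,\eps)\ \le\ C\ell^9\cdot\frac dB\Big(1+\frac{4^{-(B+M)/n}}{\eps^2}\Big).
\]
The constants $c,C$ do not depend on $D$.
\end{theorem}
The proof is in Appendix~\ref{sec:main}.

In particular, if $B+M=\phi\,n\log_2(1/\eps)$, then as $\eps\to0$ with $n\ge n_0$,
\[
T^*=\frac dB\;\eps^{-2\max\{1-\phi,\,0\}+o(1)} .
\]
A bound of the form $(d/B)\operatorname{polylog}(1/\eps)$ holds exactly when $B+M\ge n(\ell-O(\log\ell))$. The lower bound covers \conef and its variants, with biased or unbiased compressors, whenever the buffer is stored in $M$ bits.

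\section{Conclusion and future work}
Under gradient compression, memory is unnecessary for fitting the data, but it determines how fast one can reach the solution that SGD selects. The critical amount, counted together with one message, is $n\log_2(1/\eps)$ bits. For large models this is far below the size of the error buffer, which supports the view of \citet{li2023} that most of the buffer is dispensable. The saving requires a different use of the sketch: it corrects the query point and stays out of the update.

Several questions remain. We have not optimized the logarithmic factors or determined the tradeoff for $B\ll n$. The lower bound concerns horizons that satisfy \eqref{eq.range} and oracles without replay. Our results are theoretical, and it remains to be seen whether \name helps for neural networks, whose gradients stay at best approximately in a subspace.

\newpage
\appendix
\begin{center}{\LARGE\bf Appendix}\end{center}

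\section{Additional details}\label{sec:details}
\subsection{Known results used in the proofs}
\begin{enumerate}
\item[(F1)] \citep{davidson2001} For a $k\times j$ standard Gaussian matrix with $k\ge j$, each of the events $\sigma_{\max}>\sqrt k+\sqrt j+s$ and $\sigma_{\min}<\sqrt k-\sqrt j-s$ has probability at most $e^{-s^2/2}$.
\item[(F2)] \citep{rosen1988} For a $p\times n$ standard Gaussian matrix $\mb X$ with $p\ge n+4$,
\[
\E(\mb X^\top\mb X)^{-1}=\frac{\bI}{p-n-1},\qquad \E(\mb X^\top\mb X)^{-2}=\frac{(p-1)\,\bI}{(p-n)(p-n-1)(p-n-3)} .
\]
\item[(F3)] \citep{bobkov2014} Let ${\cal M}(X)$ be the essential supremum of the density of $X$. Independent random vectors in $\RR^n$ satisfy ${\cal M}(\sum_tX_t)^{-2/n}\ge e^{-1}\sum_t{\cal M}(X_t)^{-2/n}$.
\item[(F4)] Let $\pi$ be a smooth positive density on a Euclidean space, with Fisher information ${\cal I}(\pi)=\int\|\nabla\ln\pi\|^2\pi$. If $\h\sim\pi$ and $\h_1$ is its projection on a fixed subspace of dimension $k\ge3$, then $\E\|\h_1\|^{-2}\le{\cal I}(\pi)/(k-2)^2$. This is Hardy's inequality for $\sqrt\pi$, applied on each translate of the subspace.
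\item[(F5)] A ball of radius $r$ in $\RR^k$ has volume at most $(2\pi e/k)^{k/2}r^k$.
\end{enumerate}

\subsection{The quantizer}\label{sec:quant}
We use a variant of the stochastic rounding of \citet{alistarh2017}. Fix $\rho\ge0$ and $\tau>0$, and put $\theta=4^{-\rho}$. Given $\vv\in\RR^k$ with $k\le2d$, let $h$ be the smallest number of the form $2^j\sqrt{\tau/d}$, $j=0,1,\dots$, that is at least $\|\vv\|\sqrt{\theta/k}$. Round each coordinate without bias to a neighboring multiple of $h$. The total variance is at most $kh^2/4$, so
\begin{align}\label{eq.quant}
\E{\cal Q}(\vv)=\vv,\qquad \E\|{\cal Q}(\vv)-\vv\|^2\le\theta\|\vv\|^2+\tau .
\end{align}
The integer vector ${\cal Q}(\vv)/h$ has norm at most $2\sqrt{k/\theta}$. The unit cubes centered at such vectors lie in a ball of radius $2.5\sqrt{k/\theta}$, so by (F5) there are at most $(11/\sqrt\theta)^k$ of them. We reserve $\lceil\sqrt n\rceil$ bits for $j$. For large $n$ the code then has at most
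\begin{align}\label{eq.length}
k(\rho+4)+2\sqrt n\quad\text{bits,}
\end{align}
unless $j$ overflows.

We analyze the algorithms with $j$ unrestricted. In both applications, $\tau$, the number of calls to ${\cal Q}$, and the bounds we obtain on the second moments of its inputs are controlled by $D,\kappa,\eps$ alone. An overflow requires an input of norm at least $2^{2^{\sqrt n}-1}\sqrt{\tau/d}$. By Markov's inequality, the probability of any overflow is below $0.1$ for large $n$.

\subsection{Proof of Proposition~\ref{prop.sgd}}
Take $\rho=0$ and blocks of size at most $\lfloor B/8\rfloor$. Then $J=O(d/B)$, and by \eqref{eq.length} a quantized block fits in one message. Start at zero. In each round choose a uniform block $I$ and subtract $J{\cal Q}(\eta[\g_t]_I)$ from $[\x_t]_I$, where $\eta=s/(2JL)$ and $s\in(0,1]$.

Put $D_t=\langle\nabla f(\x_t),\x_t-\x^*\rangle$. The subtracted vector has conditional mean $\eta\nabla f(\x_t)$ and second moment at most $2J\eta^2LD_t+J^2\tau=s\eta D_t+J^2\tau$. Hence
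\[
\E\|\bP(\x_{t+1}-\x^*)\|^2\le\E\|\bP(\x_t-\x^*)\|^2-\eta\E D_t+J^2\tau .
\]
This gives $\E\|\bP(\x_T-\x^*)\|^2\le e^{-sT/(2J\kappa)}+TJ^2\tau$ and $\sum_{t<T}\eta\E D_t\le1+TJ^2\tau$. Since $(\bI-\bP)\x_t$ is a martingale, $\E\|(\bI-\bP)\x_T\|^2\le s+2TJ^2\tau$. Take $T=\lceil(2J\kappa/s)\ln(30/\eps^2)\rceil$ and $\tau=\eps^2/(90TJ^2)$. The two claims follow from Markov's inequality with $s=1$ and $s=\eps^2/30$, respectively.\qed

\section{Proof of Theorem~\ref{thm.exact}}\label{sec:exact}
Consider one epoch starting at $\x$, and put $\uu=\x-\x^*$. When $\bS$ is injective on $V$, let $\z_\bS$ be the unique point of $V$ with
\begin{align}\label{eq.zS}
\bP\bS^\top\bS(\z_\bS-\x^*)=\bP(\bS^\top\bS-\bI)\uu .
\end{align}
For least squares and $\x\in V$, the map $\x\mapsto\z_\bS$ is one step of iterative dual random projection without regularization \citep{zhang2013,wang2017}. Lemma~\ref{lem.inner} below shows that the inner loop approaches $\z_\bS$.

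The queries in an epoch do not depend on $I$. For the analysis, imagine that the accumulator $\vv_K$ is computed for every block, with independent rounding, and concatenate the results into $\hat\z\in\RR^d$. Then $\vv_K=[\hat\z]_I$, and $I$ is independent of $(\bS,\hat\z)$. Each coordinate lies in $I$ with probability $1/J$, so the next error $\uu^+$ satisfies
\begin{align}\label{eq.outer}
\E_I\|\uu^+\|^2=\Big(1-\frac1J\Big)\|\uu\|^2+\frac1J\big\|(1-\alpha)\uu+\alpha(\hat\z-\x^*)\big\|^2 .
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm.exact}]
Call an epoch good if the inequalities of Assumption~\ref{as.sketch} hold on $V+\spn\{\x\}$. Given the past, this has probability at least $1-\nu$. In a good epoch the right side of \eqref{eq.zS} has norm at most $\|\uu\|/4$, so $\|\z_\bS-\x^*\|\le\|\uu\|/3$.

Apply Lemma~\ref{lem.inner} with $a=3/4$, $b=5/4$ and $\theta=\tau=0$. Our choice of $K$ gives $\beta\le\eps^2/480$, and therefore
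\[
\E\|\hat\z-\x^*\|^2\le\tfrac29\|\uu\|^2+6\beta\big(2\|\x^*\|^2+\tfrac29\|\uu\|^2\big)\le\tfrac12\|\uu\|^2+12\beta\|\x^*\|^2 .
\]
Let $\Delta_j$ be the expectation of $\|\uu\|^2$ after $j$ epochs, restricted to the event that all of them are good. By \eqref{eq.outer}, $\Delta_{j+1}\le(1-\frac1{2J})\Delta_j+\frac{12\beta}J\|\x^*\|^2$. Thus
\[
\Delta_H\le(e^{-H/(2J)}+24\beta)\|\x^*\|^2\le\eps^2\|\x^*\|^2/10 .
\]
Markov's inequality and a union bound over the epochs finish the proof.
\end{proof}

\begin{lemma}\label{lem.inner}
Let Assumption~\ref{as.oracle} hold, and let ${\cal Q}$ satisfy \eqref{eq.quant} with $0\le\theta\le1$ and $\tau\ge0$. Fix $\x$, and fix $\bS$ with $a\|\vv\|^2\le\|\bS\vv\|^2\le b\|\vv\|^2$ on $V$, where $a>0$. Put
\[
\eta=\frac1{2bL},\qquad\chi=\frac ba,\qquad\beta=\chi e^{-K/(2\chi\kappa)},\qquad\bar\tau=3K\tau\Big(J+\frac3a\Big).
\]
Then $\|\E\hat\z-\z_\bS\|^2\le\beta\|\z_\bS\|^2+\bar\tau$ and $\E\|\hat\z-\z_\bS\|^2\le3(\beta+\chi\theta)\|\z_\bS\|^2+\bar\tau$.
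\end{lemma}
\begin{proof}
Let $\bS^\dagger:\RR^p\to V$ be the pseudoinverse of the restriction of $\bS$ to $V$. Then $\|\bS^\dagger\|^2\le1/a$, the map $\bS\bS^\dagger$ is the orthogonal projection onto $\bS V$, and $\bP\bS^\top=\bP\bS^\top\bS\bS^\dagger$. Define
\[
\w_k=-\sum_{j<k}\bS^\dagger\mb s_j\in V,\qquad \Phi_k=\|\bS(\w_k-\z_\bS)\|^2 .
\]
We have $\bP\bS^\top\e_k=\bP\bS^\top\bS(\x-\w_k)$. By \eqref{eq.zS}, the query $\tilde\x_k=\x-\bS^\top\e_k$ therefore satisfies
\begin{align}\label{eq.query}
\bP(\tilde\x_k-\x^*)=\bP\bS^\top\bS(\w_k-\z_\bS).
\end{align}
Put $D_k=\langle\nabla f(\tilde\x_k),\tilde\x_k-\x^*\rangle$. Since $\nabla f\in V$, equation \eqref{eq.query} and Assumption~\ref{as.oracle} give, conditionally on the past,
\[
\E\langle\bS(\w_k-\z_\bS),\mb s_k\rangle=\eta D_k,\qquad
\E\|\mb s_k\|^2\le2\eta^2bLD_k+\tau=\eta D_k+\tau,\qquad D_k\ge\mu a\Phi_k .
\]
Expanding $\Phi_{k+1}=\|\bS(\w_k-\z_\bS)-\bS\bS^\dagger\mb s_k\|^2$, we obtain $\E\Phi_{k+1}\le\E\Phi_k-\eta\E D_k+\tau$. As $\Phi_0\le b\|\z_\bS\|^2$ and $\eta\mu a=1/(2\chi\kappa)$, it follows that
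\begin{align}
\E\|\w_K-\z_\bS\|^2&\le\beta\|\z_\bS\|^2+K\tau/a,\label{eq.w}\\
\sum_{k<K}\eta^2\E\|\g_k\|^2&\le\frac1{2b}\sum_{k<K}\eta\E D_k\le\frac12\|\z_\bS\|^2+\frac{K\tau}{2b}.\label{eq.energy}
\end{align}

Let $\z=-\eta\sum_{k<K}\g_k$. Because $\g_k\in V$, we have $\z-\w_K=\sum_k\bS^\dagger(\mb s_k-\eta\bS\g_k)$. This is a sum of martingale differences, and so is $\hat\z-\z$. Hence $\E\hat\z=\E\w_K$, and the first claim follows from \eqref{eq.w}. By \eqref{eq.quant} and \eqref{eq.energy},
\[
\E\|\z-\w_K\|^2\le\frac{\chi\theta}2\|\z_\bS\|^2+\frac{3K\tau}{2a},\qquad
\E\|\hat\z-\z\|^2\le\frac\theta2\|\z_\bS\|^2+\frac{K\tau}{2b}+JK\tau .
\]
Adding these two bounds to \eqref{eq.w} and multiplying by three gives the second claim.
\end{proof}

\section{Proof of Theorem~\ref{thm.bits}}\label{sec:bits}
\begin{proof}
Let $R=B+M$. If $R<9n$, use Proposition~\ref{prop.sgd}. Otherwise run Alg.~\ref{alg.rankef} with the quantizer of Appendix~\ref{sec:quant}, with
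\[
\rho=\min\{\ell,\ R/n-9\},\qquad p=n+\lceil n/\ell\rceil,
\]
and with independent ${\cal N}(0,1/(p-n-1))$ entries in $\bS$. Note that $\eps^2\le\theta\le\eps^2+4^{9-R/n}$ and $\theta\le1$.

\textbf{Parameters.} By (F1), the hypothesis of Lemma~\ref{lem.inner} holds with
\[
a=\frac{(\sqrt p-\sqrt n)^2}{4(p-n-1)},\qquad b=\frac{9p}{p-n-1},\qquad\chi=O(\ell^2),
\]
except with probability $2e^{-n/(50\ell^2)}$. Use the step size of that lemma, and put $\omega=6\ell$. Choose $K=O(\kappa\ell^3)$ so that $\beta\le\eps^2/(120\omega)$, and then $\tau$ so that $\bar\tau\le\beta$. Finally set
\[
\alpha=\min\Big\{\frac1{64\chi\omega},\ \frac{\eps^2}{1000\chi\theta}\Big\},\qquad H=\Big\lceil\frac{2J}\alpha\ln\frac{30}{\eps^2}\Big\rceil .
\]

\textbf{Accuracy.} We analyze the process in which $\hat\z$ is replaced by $\z_\bS$ whenever $\bS$ fails the hypothesis of Lemma~\ref{lem.inner}. It differs from the algorithm with probability at most $2He^{-n/(50\ell^2)}$, which is below $0.1$ for large $n$.

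Condition on the start of an epoch and write $\mb d=\hat\z-\x^*$. By Lemma~\ref{lem.gauss} below, $\E\z_\bS=\x^*$, $\E\|\z_\bS-\x^*\|^2\le\omega\|\uu\|^2$, and $\E\|\z_\bS\|^2\le1+\omega\|\uu\|^2$. Since $\bar\tau\le\beta\le\theta\le1$, Lemma~\ref{lem.inner} gives
\[
\|\E\mb d\|^2\le2\beta(1+\omega\|\uu\|^2),\qquad
\E\|\mb d\|^2\le2\omega\|\uu\|^2+14\chi\theta(1+\omega\|\uu\|^2)\le16\chi\omega\|\uu\|^2+14\chi\theta .
\]
Using $2\langle\uu,\E\mb d\rangle\le\|\uu\|^2+\|\E\mb d\|^2$, we get
\begin{align*}
\E\|(1-\alpha)\uu+\alpha\mb d\|^2&\le(1-\alpha)\|\uu\|^2+\alpha\|\E\mb d\|^2+\alpha^2\E\|\mb d\|^2\\
&\le(1-\alpha/2)\|\uu\|^2+\alpha(2\beta+14\alpha\chi\theta).
\end{align*}
Iterating \eqref{eq.outer} yields
\[
\E\|\hat\x-\x^*\|^2\le e^{-\alpha H/(2J)}+4\beta+28\alpha\chi\theta\le\eps^2/10 .
\]
The same recursion gives $\E\|\uu\|^2\le2$ in every epoch. Together with \eqref{eq.energy}, this bounds the inputs of ${\cal Q}$ as required in Appendix~\ref{sec:quant}. Allowing for Markov's inequality, bad sketches and overflow, the success probability is at least $0.7$.

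\textbf{Resources.} Suppose first that $B<2n(\ell+9)$, and take $q=\lceil n/\ell\rceil$. By \eqref{eq.length}, and since $\rho\le\ell$ and $\ell\ge7$, the message in line 7 has at most
\[
(1+3/\ell)\,n(\rho+4)+4\sqrt n\le n(\rho+9)\le B+M
\]
bits for large $n$. The worker sends up to $B$ bits at once and stores the rest. It sends the rest in the following rounds and ignores the gradients of those rounds. An inner step takes $O(n\ell/B)$ rounds, and $J=O(d\ell/n)$.

If $B\ge2n(\ell+9)$, take $q=\lfloor B/(2\ell+8)\rfloor$. The message then fits in one round, and $J=O(d\ell/B)$.

In both cases, $J$ times the number of rounds per inner step is $O(d\ell^2/B)$. Moreover $H=O(J\ell/\alpha)$, $K=O(\kappa\ell^3)$ and $1/\alpha=O(\ell^3(1+4^{-R/n}\eps^{-2}))$. Multiplying these bounds proves the theorem.
\end{proof}

\begin{lemma}\label{lem.gauss}
Let $p\ge n+4$, and let $\bS$ have independent ${\cal N}(0,1/(p-n-1))$ entries. Then $\E\z_\bS=\x^*$ and $\E\|\z_\bS-\x^*\|^2\le\frac{3p}{p-n}\|\uu\|^2$.
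\end{lemma}
\begin{proof}
Let the columns of $\bU$ be an orthonormal basis of $V$. Put $\bm\Omega=\bU^\top\bS^\top\bS\bU$ and $\uu_\perp=(\bI-\bP)\uu$. By \eqref{eq.zS},
\[
\bU^\top(\z_\bS-\x^*)=(\bI-\bm\Omega^{-1})\bU^\top\uu+\bm\Omega^{-1}(\bS\bU)^\top\bS\uu_\perp .
\]
By (F2), $\E\bm\Omega^{-1}=\bI$ and $\E\bm\Omega^{-2}\preceq\frac{3p}{p-n}\bI$. So the first term is centered and has second moment at most $\frac{3p}{p-n}\|\bP\uu\|^2$. The vector $\bS\uu_\perp$ is centered and independent of $\bS\bU$. So the second term is centered, is uncorrelated with the first, and has second moment $\frac{n}{p-n-1}\|\uu_\perp\|^2\le\frac{3p}{p-n}\|\uu_\perp\|^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm.lower}}\label{sec:prooflower}
The notation introduced in this appendix is independent of that in Appendices~\ref{sec:exact} and~\ref{sec:bits}. Put
\[
\delta=2^{-R/n}/500 .
\]
Condition \eqref{eq.range} implies
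\begin{align}\label{eq.range2}
T\le n/150,\qquad Td\le n^2/6,\qquad (T+2)\log_2(12\sqrt T/\delta)\le n/2 .
\end{align}
``With high probability'' means with probability at least $1-Ce^{-cn}$.

\begin{proof}[Proof of Theorem~\ref{thm.lower}]
\textbf{Step 1: a stronger protocol.} Fix the randomness of the protocol so that the success probability stays at least $0.6$. Append the new memory content to every message. If there are several workers, list their gradient evaluations in order. We obtain a deterministic protocol with messages $m_t=\mathrm{enc}_t(m_{<t},\g_t)\in\{0,1\}^R$, queries $\x_t=\x_t(m_{<t})$ and output $\hat\x=\hat\x(m)$, where $m=(m_1,\dots,m_T)$.

There are finitely many possible queries, so the residuals $\mb r_t=\bA\x_t-\y$ are almost surely nonzero. Define
\[
\cc_t=\bGa_t^\top\bGa_t\mb r_t/\|\mb r_t\|,\qquad\bC=[\cc_1,\dots,\cc_T],\qquad\bla=(\bA\bA^\top)^{-1}\uu_0 .
\]
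Then $\g_t=\|\mb r_t\|\bA^\top\cc_t$ and $\x^*=\bA^\top\bla/2$. By Lemma~\ref{lem.span} below, with high probability
\begin{align}\label{eq.span}
\max_t\|\cc_t\|\le4\qquad\text{and}\qquad\dist\big(\bC\mb a,\spn\{\uu_0,\bla\}\big)\ge\delta\|\mb a\|\quad\text{for all }\mb a\in\RR^T .
\end{align}

\textbf{Step 2: the conditional law of the data.} Let $\PP$ be the true law, extended by an independent $d\times T$ standard Gaussian matrix $\bG_0$. Let $\QQ$ be the law under which $m$ is instead uniform on $\{0,1\}^{RT}$ and independent of $(\bA,\bGa_1,\dots,\bGa_T,\bG_0)$. Under $\QQ$, define $\x_t,\hat\x,\mb r_t,\cc_t,\g_t$ from $m$ by the same formulas. For given $\bA$ and $(\bGa_t)$, exactly one $m$ satisfies
\[
{\cal E}=\{\mathrm{enc}_t(m_{<t},\g_t)=m_t\text{ for all }t\}.
\]
Hence $\QQ({\cal E})=2^{-RT}$ and $\PP=\QQ(\,\cdot\mid{\cal E})$.

Let $X=\spn\{\x_1,\dots,\x_T,\hat\x\}$, and let $\bPi$ be the projection onto $X^\perp$. Put
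\[
{\cal D}=\big(m,\ \bA(\bI-\bPi),\ \bGa_1,\dots,\bGa_T\big),\qquad\bG=\sqrt d\,\bPi\bA^\top .
\]
The residuals and $\bC$ are determined by ${\cal D}$. Under $\QQ$, given ${\cal D}$, the columns of $\bG$ are independent standard Gaussian vectors in $X^\perp$. Given ${\cal D}$, the gradient $\g_t$ is a function of $\bG\cc_t$. Therefore
\begin{align}\label{eq.rect}
{\cal E}=\{\bG\cc_t\in F_t\text{ for all }t\}
\end{align}
for measurable sets $F_t\subseteq X^\perp$ determined by ${\cal D}$.

\textbf{Step 3: extracting independent noise.} Let $b_t=\langle\uu_0,\cc_t\rangle$ and $\bC'=(\bI-\uu_0\uu_0^\top)\bC$. The event
\[
{\cal G}=\{\max_t|b_t|\le4,\ \ \bC'^\top\bC'\succeq\delta^2\bI\}
\]
is determined by ${\cal D}$ and is implied by \eqref{eq.span}. Put $\h=\bG\uu_0$. On ${\cal G}$ define
\begin{gather*}
\mb O_1=\delta\,\bC'(\bC'^\top\bC')^{-1},\qquad\mb O_2=(\bI-\mb O_1^\top\mb O_1)^{1/2},\\
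\bZ=\bG\mb O_1+\bPi\bG_0\mb O_2,\qquad\bW=\bG\bC'-\delta\bZ .
\end{gather*}
Off ${\cal G}$, set $\bZ=\bW=\mb0$. On ${\cal G}$ we have $\mb O_1^\top\mb O_1+\mb O_2^2=\bI$ and $\bC'^\top\mb O_1=\delta\bI$, and the columns of $\bC'$ and $\mb O_1$ are orthogonal to $\uu_0$. Computing covariances shows that under $\QQ$, given ${\cal D}$, the vector $\h$ and the columns $\z_1,\dots,\z_T$ of $\bZ$ are independent standard Gaussian vectors in $X^\perp$, jointly independent of $\bW$. If $\w_t$ are the columns of $\bW$, then
\begin{align}\label{eq.location}
\bG\cc_t=b_t\h+\w_t+\delta\z_t .
\end{align}
Let $\pi$ be the conditional density of $\h$ on $X^\perp$ under $\PP$, given $({\cal D},\bW)$. Lemma~\ref{lem.fisher} below shows that
\begin{align}\label{eq.fisher}
\E_\PP\big[\mb1_{\cal G}\,{\cal I}(\pi)\big]\le d+120RT/\delta^2 .
\end{align}

\textbf{Step 4: success puts $\h$ near the range of $\bW$.} Let ${\cal U}=\spn\{\uu_0,\cc_1,\dots,\cc_T\}$. By \eqref{eq.rect}, given ${\cal D}$, the event ${\cal E}$ involves only the restriction of $\bG$ to ${\cal U}$. So under $\PP$, given ${\cal D}$ and this restriction, $\bG$ is still a standard Gaussian map from ${\cal U}^\perp$ to $X^\perp$. After projecting out $\bG{\cal U}$, it has at least $d-2T-2\ge0.99d$ rows and at most $d/25$ columns. By (F1), with high probability
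\begin{align}\label{eq.angle}
\dist(\bG\vv,\bG{\cal U})\ge\tfrac12\sqrt d\,\|\vv\|\quad\text{for all }\vv\in{\cal U}^\perp .
\end{align}
By Lemma~\ref{lem.norms} below, $\|\bZ\|\le2\sqrt d$ with high probability. For large $n$, therefore, with probability at least $1/2$ the protocol succeeds, $\bA$ is regular, $\|\bZ\|\le2\sqrt d$, and \eqref{eq.span} and \eqref{eq.angle} hold. Work on this event.

Since $\bPi\hat\x=\mb0$, success gives $\|\bG\bla\|=2\sqrt d\,\|\bPi\x^*\|\le2\eps\sqrt d$. Decompose
\[
\bla=\lambda_0\uu_0+\bC'\mb a+\bla',\qquad\bla'\in{\cal U}^\perp .
\]
Regularity gives $\lambda_0=\uu_0^\top(\bA\bA^\top)^{-1}\uu_0\ge4/9$ and $\|\bG\|\le\frac32\sqrt d$. By \eqref{eq.angle}, $\|\bla'\|\le4\eps$. The vector $\bC\mb a+\bla'$ lies in $\spn\{\uu_0,\bla\}$, so \eqref{eq.span} gives $\delta\|\mb a\|\le4\eps$. From $\bG\bla=\lambda_0\h+\bW\mb a+\delta\bZ\mb a+\bG\bla'$ we now get
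\[
\|\lambda_0\h+\bW\mb a\|\le(2+8+6)\eps\sqrt d,\qquad\text{and so}\qquad\dist(\h,\operatorname{range}\bW)\le36\eps\sqrt d .
\]

\textbf{Step 5: conclusion.} Given $({\cal D},\bW)$, the orthogonal complement of $\operatorname{range}\bW$ in $X^\perp$ is a fixed subspace of dimension $k\ge d-2T-1$, and $k-2\ge d/2$. By Markov's inequality, (F4) and \eqref{eq.fisher},
\[
\frac12\le\PP\big({\cal G},\ \dist(\h,\operatorname{range}\bW)\le36\eps\sqrt d\big)\le36^2\eps^2d\cdot\frac4{d^2}\Big(d+\frac{120RT}{\delta^2}\Big)=5184\,\eps^2\Big(1+\frac{120RT}{d\delta^2}\Big).
\]
As $5184\eps^2\le0.13$, this gives $RT\ge c\,d\delta^2/\eps^2$.
\end{proof}

\begin{lemma}\label{lem.span}
Under $\PP$, the event \eqref{eq.span} holds with high probability.
\end{lemma}
\begin{proof}
By (F1), $\|\bGa_t\|\le2$ for all $t$, except with probability $Te^{-n/12}$. This gives the first part of \eqref{eq.span}.

For a unit vector $\mb r$, the vector $\bGa^\top\bGa\mb r$ has the law of $s\mb r+\sqrt{s/(2n)}\,\bm\xi$. Here $s=\|\bGa\mb r\|^2$ has the Gamma distribution with shape and rate $n$, and $\bm\xi$ is an independent standard Gaussian vector in $\mb r^\perp$. Its density on $\RR^n$ is thus at most
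\[
\sup_{s>0}\ \frac{n^ns^{n-1}e^{-ns}}{(n-1)!}\Big(\frac n{\pi s}\Big)^{(n-1)/2}\le ne^nn^{(n-1)/2}\le(6\sqrt n)^n .
\]

Fix $\bA$ and a possible transcript $m$. All the residuals are then fixed. The event that $m$ occurs is an intersection of $T$ events, the $t$-th of which concerns only $\bGa_t$ and has probability $p_t=\PP(m_t\mid\bA,m_{<t})$. Given $(\bA,m)$, the vectors $\cc_t$ are therefore independent, with densities at most $(6\sqrt n)^n/p_t$. Each message takes at most $2^R$ values, so $p_t\ge2^{-R-n}$ for all $t$, except with probability $T2^{-n}$.

Condition on such a pair $(\bA,m)$, which also fixes $\bla$. Every $\cc_t$ has density at most $(12\sqrt n\,2^{R/n})^n$. By (F3), for a fixed unit vector $\mb a$ the density of $\bC\mb a$ is at most $(12\sqrt{en}\,2^{R/n})^n$. By (F5), for any fixed $\vv$,
\[
\PP\big(\|\bC\mb a-\vv\|\le3\delta\mid\bA,m\big)\le\big(36e\sqrt{2\pi}/500\big)^n\le2^{-n}.
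\]

Take a $\delta/(4\sqrt T)$-net of the unit sphere of $\RR^T$, and a $\delta$-net of the ball of radius $4\sqrt T$ in $\spn\{\uu_0,\bla\}$. They can be chosen so that there are at most $(12\sqrt T/\delta)^{T+2}\le2^{n/2}$ pairs, by \eqref{eq.range2}. Suppose the first part of \eqref{eq.span} holds, so that $\|\bC\|\le4\sqrt T$, but the second part fails. Then some pair $(\mb a,\vv)$ from the nets has $\|\bC\mb a-\vv\|\le3\delta$. This has conditional probability at most $2^{-n/2}$.
\end{proof}

\begin{lemma}\label{lem.norms}
Under $\PP$, $\|\bZ\|\le2\sqrt d$ with high probability, and $\E\big[\mb1_{\cal G}\sum_t(d-\|\z_t\|^2)_+\big]\le6RT$.
\end{lemma}
\begin{proof}
We use sequential Gaussian conditioning, as in \citet{bolthausen2014} and \citet{bayati2011}. Let $\uu_0,\uu_1,\dots,\uu_T$ be obtained from $\uu_0,\cc_1,\dots,\cc_T$ by Gram--Schmidt. This is almost surely possible, since $T<n$ and each $\cc_t$ has a density given $\bA$ and the earlier rounds. Let $\bPi_t$ be the projection onto $\spn\{\x_1,\dots,\x_t\}^\perp$, with $\bPi_0=\bI$.

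Reveal $\bA^\top\uu_0$, and then for $t=1,\dots,T$ reveal $\bA\x_t$, $\bGa_t$ and $\bA^\top\uu_t$, in this order. These data determine $\g_t$ and $m_t$, so each vector $\x_t$ or $\uu_t$ is known before it is used. At any moment, consider the compression of $\bA$ to the orthogonal complements of the left and right vectors used so far. Given everything revealed, it has the law of the same compression of an independent copy of $\bA$. This follows by induction, since the new information in each product is at most one row or column of the compression in a suitable orthonormal basis.

In particular, $\sqrt d\,\bPi_t\bA^\top\uu_t$ is conditionally ${\cal N}(\mb0,\bPi_t)$ just before it is revealed. With further independent standard Gaussian vectors $\bm\xi_t'$, the vectors
\[
\bm\xi_t=\sqrt d\,\bPi_t\bA^\top\uu_t+(\bI-\bPi_t)\bm\xi_t',\qquad t=0,\dots,T,
\]
are therefore independent and standard Gaussian in $\RR^d$. So $\bm\Xi=[\bm\xi_0,\dots,\bm\xi_T,\bG_0]$ is a $d\times(2T+1)$ standard Gaussian matrix under $\PP$.

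Since $\bPi\bPi_t=\bPi$, we have $\bPi\bm\xi_t=\bG\uu_t$. The columns of $\mb O_1$ lie in the range of $\bU=[\uu_0,\dots,\uu_T]$. Hence, on ${\cal G}$,
\[
\bZ=\bPi\bm\Xi\mb O,\qquad\mb O=\begin{bmatrix}\bU^\top\mb O_1\\ \mb O_2\end{bmatrix},\qquad\mb O^\top\mb O=\bI .
\]
Thus $\|\bZ\|\le\|\bm\Xi\|$, and the first claim follows from (F1). Also, on ${\cal G}$,
\[
\sum_t(d-\|\z_t\|^2)_+\le T\big(d-\sigma_{\min}(\bm\Xi)^2\big)_++\|(\bI-\bPi)\bm\Xi\|_F^2 .
\]
By (F1), the first term has mean at most $2T\sqrt d\,(\sqrt{2T+1}+\sqrt{\pi/2})\le6T\sqrt{Td}$.

The projection $\bPi$ depends only on $m$. The second term is therefore at most the maximum of $2^{RT}$ chi-square variables, each with at most $(T+1)(2T+1)\le6T^2$ degrees of freedom. A chi-square variable $Y$ with $k$ degrees of freedom has $\E e^{Y/4}=2^{k/2}$. By Jensen's inequality the maximum has mean at most $4\ln2\,(RT+3T^2)$. By \eqref{eq.range2} and $R\ge n$, the sum of the two bounds is at most $6RT$.
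\end{proof}

\begin{lemma}\label{lem.fisher}
The bound \eqref{eq.fisher} holds.
\end{lemma}
\begin{proof}
Work on ${\cal G}$ and condition on $({\cal D},\bW)$. Let $\gamma$ be the standard Gaussian measure on $X^\perp$, and let $\psi_t(\vv)=\gamma\{\z:\vv+\delta\z\in F_t\}$. By \eqref{eq.rect} and \eqref{eq.location},
\[
\pi(\h)\ \propto\ e^{-\|\h\|^2/2}\,\Psi,\qquad\Psi=\prod_t\psi_t(b_t\h+\w_t).
\]
Almost surely under $\PP$, each $\psi_t$ is positive and smooth with bounded derivatives. If we also condition on $\h$, then $\z_t$ has the law $\gamma$ conditioned on a set of measure $\psi_t=\psi_t(b_t\h+\w_t)$. Write $\E'$ for this conditional expectation. Differentiating the Gaussian convolution gives
\[
-\delta^2\Delta\ln\psi_t=\dim X^\perp-\E'\|\z_t\|^2+\|\E'\z_t\|^2 .
\]
Jensen's inequality gives $e^{\langle\vv,\E'\z_t\rangle}\le e^{\|\vv\|^2/2}/\psi_t$ for all $\vv$. Taking $\vv=\E'\z_t$ yields $\|\E'\z_t\|^2\le2\ln(1/\psi_t)$, the centroid bound underlying \citet{barnes2020}.

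Since $\int\Delta\pi=0$, we have ${\cal I}(\pi)=-\int\pi\,\Delta\ln\pi$. The integral is finite because $-\Delta\ln\pi$ is bounded above. Using $b_t^2\le16$, we obtain
\begin{align}\label{eq.fisher2}
{\cal I}(\pi)\le d+\frac{16}{\delta^2}\,\E_\PP\Big[\sum_t(d-\|\z_t\|^2)_++2\ln\frac1\Psi\ \Big|\ {\cal D},\bW\Big].
\end{align}
On ${\cal G}$ we have $\Psi=\QQ({\cal E}\mid{\cal D},\bW,\h)$. Use this formula to define $\Psi\in[0,1]$ everywhere. Then $\E_\PP[1/\Psi]=2^{RT}\E_\QQ[\mb1_{\cal E}/\Psi]\le2^{RT}$, so $\E_\PP\ln(1/\Psi)\le RT\ln2$. Take expectations in \eqref{eq.fisher2} on ${\cal G}$ and apply Lemma~\ref{lem.norms}. The claim follows because $16(6+2\ln2)\le120$.
\end{proof}

\section{Proof of Theorem~\ref{thm.main}}\label{sec:main}
\begin{proof}
The upper bound is Theorem~\ref{thm.bits} with $\kappa=18$. For the lower bound, take a protocol with $T=T^*$ rounds. On the random instance of Section~\ref{sec:lower}, for large $n$, with probability at least $0.6$ the matrix $\bA$ is regular and the protocol succeeds. Fix the randomness of the protocol so that this remains true.

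We first show that $T\ge d/(2B)$. The output takes at most $2^{BT}$ values. The direction of $\x^*$ is uniform on the sphere, and $\|\x^*\|\ge1/3$ for regular $\bA$. A fixed output can succeed only if it makes an acute angle with $\x^*$ whose sine is at most $3\eps$. Such a spherical cap has measure at most $e^{-d(1-9\eps^2)/2}\le e^{-0.49d}$. Hence $2^{BT}e^{-0.49d}\ge0.6$, and $T\ge d/(2B)$.

Let $R=B+M$. If $R\ge n\ell$, then $4^{-R/n}\eps^{-2}\le1$ and the proof is complete. It is also complete if $T\ge D/\eps^2$, because $d/B\le D$. In the remaining case $R<n\ell\le B\ell$ and $T<D/\eps^2$, so \eqref{eq.range} holds once
\[
n\ge6D\eps^{-2}\big(D+\ell+\log_2(D\eps^{-2})\big).
\]
Theorem~\ref{thm.lower} then gives $T\ge c\,\frac d{B\ell}\,4^{-R/n}\eps^{-2}$. Averaging this with $T\ge d/(2B)$ proves the claim.
\end{proof}

\end{document}
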